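# Inverse moments and a cube-root law for the interaction variance of independent predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression on $p$ predictors with all product interactions up to a fixed order $d$ has about $p^d$ coefficients. We ask how many observations are needed to estimate the noise variance, or the variance due to interactions, without sparsity. Existing guarantees require $n\gg p^{d/2}$, the square root of the number of coefficients. Suppose that the predictors are independent, have a known common law and take at least three values, that the error variance is constant, and that eighth moments are bounded. We prove that consistent estimation is possible if and only if $n\gg p^{\lceil 2d/3\rceil/2}$, essentially the cube root, and we determine the minimax rate for all $n$ and $p$. The gain comes from moments of the predictors given the response. It disappears for binary predictors and for unrestricted heteroscedasticity. For a fixed accuracy, the exponent of $p$ grows only like $d^{1/3}$, with an explicit constant. We also treat heteroscedasticity of bounded order, grouped predictors, unknown marginal laws, and polynomial models under a known correlated normal design.

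## 1 Introduction

Interactions are hard to study in high dimensions because there are so many of them. Working in the inverse regression framework of Li (1991) and Cook and Weisberg (1991), Jiang and Liu (2014) observed that a predictor acting through an interaction tends to have different variances in different slices of the response. Their procedure, Siri, therefore examines $p$ conditional variances instead of enumerating products. The advantage they put forward is computational. It remains to ask whether such "inverse" moments contain information that no analysis of the conditional mean alone can recover. Since these moments also react to heteroscedastic noise, it is not clear either that they can measure how much interaction there is.

Consider independent standard normal predictors and the model

$$Y=\sum_{|T|\le 3}\beta_T\prod_{j\in T}X_j+\epsilon,\qquad \epsilon\sim N(0,\sigma^2),\qquad EY^2\le 1, \tag{1}$$

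with arbitrary coefficients and $\epsilon$ independent of $X$. Let $W_k=\sum_{|T|=k}\beta_T^2$. The usual "forward" estimator of $W_k$ sums debiased squares of estimated coefficients, and its error is of order $p^{k/2}/n+n^{-1/2}$. For $W_3$ it needs $n\gg p^{3/2}$. However,

$$\frac12\sum_{j=1}^p \operatorname{Cov}\{Y^2,E(X_j^2\mid Y)\}=W_1+2W_2+3W_3, \tag{2}$$

and the left side can be estimated with error $\sqrt{p/n}$. Subtracting the forward estimates of $W_1$ and $2W_2$ recovers $W_3$, and hence $\sigma^2$, as soon as $n\gg p$. This paper determines how far that gain extends.

The closest results concern linear models with $D$ features of known covariance. Dicker (2014), Verzelen and Gassiat (2018) and Kong and Valiant (2018) estimate the noise level with error of order $\sqrt D/n+n^{-1/2}$, and $\sqrt D$ observations are necessary for normal features. Kong and Valiant note that their guarantees apply to polynomial features, which gives $p^{d/2}$ for interactions of order $d$. In genetics the same target is called the epistatic variance, and Hivert et al. (2021) study its estimation for $d=2$ in a random-effects model. Constant error variance has also been exploited in nonparametric regression of fixed dimension, through nearby design points (Shen et al., 2020; Aronow and Lopatto, 2026; Dobriban et al., 2026).

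Our main results take $d$ fixed, eighth moments bounded, and the predictors independent with a known common law.

- If the predictors take at least three values and the error variance is constant, the critical sample size is $p^{\lceil 2d/3\rceil/2}$. This is of order $D^{1/3}$ when $3$ divides $d$, and it improves on $\sqrt D$ for every $d\ge3$.
- If the error variance is instead an unknown sum of functions of $q$ predictors each, the exponent becomes $\frac12\min\{d,\lceil 2(d+q)/3\rceil\}$. For binary predictors it is always $d/2$.
- In the first setting, we find the exact limit of the minimax risk at $n=p^\theta$ for $2\theta\notin\mathbb Z$. A fixed accuracy requires an exponent $\theta$ of order only $d^{1/3}$.

The lower bounds apply to all estimators, and the upper bounds in this list are attained with $O(n^2p)$ operations.

Several ingredients have earlier sources. Andoni et al. (2014) correlate the squared response with orthogonal polynomials to find the terms of a sparse polynomial, and our moment identity is a summed form of that calculation. Liu and Owen (2006) study moments of the sequence $(W_k)$ using chosen function evaluations. Lower bounds by moment matching follow a familiar pattern (Cai and Low, 2011; Kong and Valiant, 2018). Chebyshev extrapolation from binomial moments is due to Linial and Nisan (1990). Our contribution is to combine forward and inverse moments and to prove that the combination is minimax.

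Section 2.1 introduces the two kinds of moments. Section 2.2 gives the minimax rate, and Section 2.3 treats fixed accuracy. Unknown marginals and correlated normal predictors are considered in Sections 2.4 and 2.5, and computation in Section 2.6. Section 3 contains examples and Section 4 concludes. All proofs are in Appendix A.

## 2 Variance components in an interaction model

Let $X_1,\dots,X_p$ be independent with a known common law. Each $X_j$ may be a vector with dependent entries. Let $\phi$ be a known map into $\mathbb R^m$ with

$$E\phi(X_j)=0,\qquad E\phi(X_j)\phi(X_j)^T=I_m,\qquad E|\phi(X_j)|^8<\infty .$$

The usual interaction model has $m=1$ and $\phi(x)=x$. For $2\le d\le p$, we observe $n\ge2$ independent copies $(x_i,y_i)$ of $(X,Y)$, where

$$Y=f(X)+\epsilon,\qquad f(X)=\sum_{|T|\le d}\langle\beta_T,\Phi_T(X)\rangle,\qquad \Phi_T(X)=\bigotimes_{j\in T}\phi(X_j). \tag{3}$$

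**Definition 1.** The class $\mathcal C(d,q)$ consists of the models (3) such that $E(\epsilon\mid X)=0$, $EY^2\le1$, $E\epsilon^8\le105$, and $v(X)=E(\epsilon^2\mid X)$ is a sum of square-integrable functions of at most $q$ predictors each.

Thus $q=0$ means constant error variance, and $q=\infty$ places no structural restriction on $v$. The bound $105$ admits every normal error of variance at most one. Put

$$\sigma^2=E\epsilon^2,\qquad W_k=\sum_{|T|=k}|\beta_T|^2,\qquad V=\sum_{k=2}^dW_k .$$

We call $V$ the interaction variance. For a parameter $\tau$, the minimax risk is

$$R_n(\tau)=\inf_{\hat\tau}\sup_{\mathcal C(d,q)}E|\hat\tau-\tau| .$$

Unless stated otherwise, the constants $c$ and $C$, and those implied by $\asymp$, depend only on $d$ and the law of $\phi(X_1)$. The minimax rate is decided by the following condition.

**Condition 1.** There is no pair of a matrix $Q$ and a vector $w$ such that $\phi(X_1)^TQ\phi(X_1)+w^T\phi(X_1)=1$ almost surely.

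**Remark 1.** For $\phi(x)=x$, Condition 1 holds exactly when $X_1$ takes at least three values. Indeed, the equation has at most two roots, while a standardized binary variable satisfies $X_1^2-(EX_1^3)X_1=1$. The condition also holds whenever $\phi(X_1)$ has a density on $\mathbb R^m$. It fails when the span of the features contains both $x$ and $x^2-1$.

### 2.1 Forward and inverse moments

Let $e_k$ denote the $k$th elementary symmetric polynomial in $p$ arguments, with $e_0=1$. The forward statistics are

$$\hat W_k=\frac1{n(n-1)}\sum_{i\ne i'}y_iy_{i'}\,e_k\big(\phi(x_{i1})^T\phi(x_{i'1}),\dots,\phi(x_{ip})^T\phi(x_{i'p})\big).$$

The inverse statistics use a function $\psi$ of one predictor that satisfies

$$E\psi=0,\qquad E\psi\phi=0,\qquad E\psi\phi\phi^T=I_m . \tag{4}$$

In example (1), $\psi(x)=(x^2-1)/2$. Define

$$h_j(X)=e_j\big(\psi(X_1),\dots,\psi(X_p)\big),\qquad \hat M_j=\frac1n\sum_{i=1}^ny_i^2h_j(x_i).$$

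The statistic $\hat M_j$ estimates the inverse moment $E\{h_j(X)\mid Y\}$ averaged with weight $Y^2$. The case $j=1$ is (2).

**Proposition 1.** *The following statements hold uniformly over $\mathcal C(d,q)$, for $0\le j,k\le d$.*

*(a) $\hat W_k$ is unbiased for $W_k$, with standard deviation at most $C(p^{k/2}/n+n^{-1/2})$.*

*(b) Under Condition 1, some quadratic polynomial $\psi$ in $\phi$ satisfies (4). With this choice, $\hat M_j$ has standard deviation at most $C\sqrt{p^j/n}$, and*

$$E\hat M_j=\sum_{k=0}^d\binom kjW_k+E(vh_j). \tag{5}$$

*The last term is $\sigma^2$ for $j=0$ and zero for $j>q$. The case $j=0$ does not need Condition 1.*

Suppose that $q=0$ and that $n$ is slightly larger than $p^\theta$. The forward statistics reveal $W_k$ for $k\le2\theta$, and the inverse statistics supply about $\theta$ further linear equations. All components are therefore determined once $3\theta$ reaches $d$.

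### 2.2 The minimax rate

Consider a target $\lambda\sigma^2+\sum_k\lambda_kW_k$ with coefficients in $[-1,1]$. For $1\le b\le d-q$, let $P$ be the polynomial of degree at most $q+b$ with

$$P(k)=\lambda\quad(0\le k\le q),\qquad P(k)=\lambda_k\quad(d-b<k\le d).$$

For $b=0$, let $P\equiv\lambda$. Write $P(k)=\sum_jc_j\binom kj$. Our estimator is

$$\sum_jc_j\hat M_j+\sum_{k=0}^{d-b}\{\lambda_k-P(k)\}\hat W_k . \tag{6}$$

Define the two rates

$$r_n^{0}=\min\Big\{1,\ \frac{p^{d/2}}n+\frac1{\sqrt n}\Big\},\qquad r_n=\min\Big\{r_n^0,\ \min_{1\le b\le d-q}\Big(\frac{p^{(d-b)/2}}n+\sqrt{\frac{p^{\,b+q}}n}\Big)\Big\},$$

where an empty minimum is infinite.

**Theorem 2.** *Consider the class $\mathcal C(d,q)$, with $p\ge d\ge2$ and $n\ge2$.*

*(a) Under Condition 1,*

$$R_n(\sigma^2)\asymp R_n(V)\asymp r_n ,$$

*and $R_n(W_k)\le Cr_n$ for every $k$. In particular, as $p\to\infty$, uniformly consistent estimation of $\sigma^2$ or $V$ is possible if and only if*

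$$n/p^{\theta^*}\to\infty,\qquad \theta^*=\frac12\min\Big\{d,\Big\lceil\frac{2(d+q)}3\Big\rceil\Big\}.$$

*(b) If Condition 1 fails, then $R_n(\sigma^2)\asymp R_n(V)\asymp r_n^0$ for every $q$.*

**Remark 2.** The case $q=\infty$ shows that a model for the conditional mean alone cannot give an exponent below $d/2$. The improvement is therefore due to the second-order structure that Siri examines. Under Condition 1 it occurs exactly when $d\ge2q+3$, and each order of heteroscedasticity costs about $1/3$ in the exponent.

### 2.3 Estimation to a fixed accuracy

For $\theta>0$, define

$$\mathcal E_d(\theta)=\min_{\deg P\le\lfloor\theta\rfloor}\ \max\Big\{|P(0)-1|,\ \max_{k\in\mathbb Z,\ 2\theta<k\le d}|P(k)|\Big\}.$$

This is the value of a finite linear program. An empty maximum is taken to be zero.

**Theorem 3.** *Assume Condition 1 and $q=0$.*

*(a) Fix $d$ and $\theta>0$ with $2\theta\notin\mathbb Z$, and let $n=\lceil p^\theta\rceil$. Then $R_n(\sigma^2)\to\mathcal E_d(\theta)$ as $p\to\infty$. If $\theta>1/2$, then $R_n(V)$ has the same limit.*

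*(b) If $d\to\infty$ and $\theta/d^{1/3}\to x\in(0,\infty)$, then*

$$\mathcal E_d(\theta)\to\frac1{1+\cosh\{(2x)^{3/2}\}} .$$

**Remark 3.** The function $\mathcal E_d$ is nonincreasing. Letting first $p$ and then $d$ grow, the exponent needed for an error $\varepsilon\in(0,1/2)$ is therefore asymptotic to

$$\tfrac12\{\operatorname{arccosh}(1/\varepsilon-1)\}^{2/3}\,d^{1/3}.$$

Within Condition 1, the limiting risk does not depend on the law of the predictors.

### 2.4 Unknown marginal distributions

In the usual interaction model, the marginal laws need be neither known nor equal.

**Condition 2.** The predictors are real and independent. For each $j$, $EX_j^8\le L$, and the second-moment matrix of $(1,X_j,X_j^2)$ has smallest eigenvalue at least $1/L$.

**Theorem 4.** *Assume Condition 2 and $q=0$, and let $\phi(X_j)$ in (3) be replaced by the standardized $X_j$. There are estimators of $\sigma^2$, $V$ and each $W_k$ that use only the data, $d$ and $L$, and have risk at most $C(r_n+\sqrt{p/n})$, where $C$ depends only on $d$ and $L$. They are consistent whenever $n/p^{\lceil2d/3\rceil/2}\to\infty$, and their risk is at most $Cr_n$ for $n\le p^{d-1}$.*

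### 2.5 Correlated normal predictors

Now let $X\sim N(0,\Sigma)$. Call a polynomial $\Sigma$-harmonic if $\sum_{j,k}\Sigma_{jk}\partial_j\partial_kf=0$. Any linear combination of products, each formed from distinct and mutually uncorrelated predictors, has this property. We keep the other requirements of Definition 1 and change only the space in which $f$ lies.

**Theorem 5.** *Let $\Sigma$ be known and nonsingular, and let $q=0$. The following statements hold with constants depending only on $d$.*

*(a) If $f$ ranges over the $\Sigma$-harmonic polynomials of degree at most $d$, then $R_n(\sigma^2)\asymp r_n$.*

*(b) If $f$ ranges over all polynomials of degree at most $d$, then*

$$R_n(\sigma^2)\asymp\min\Big\{r_n^0,\ \frac{p^{(d-1)/2}}n+\sqrt{\frac pn}\Big\}.$$

**Remark 4.** For $d\ge3$, the critical sample size in (b) is $p^{(d-1)/2}$. Thus the square-root rule is not optimal even for full polynomial regression. The gain stops at a factor $\sqrt p$ because terms containing $X^T\Sigma^{-1}X$ can cancel the higher inverse moments.

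### 2.6 Implementation issues

The best $b$ in (6) depends only on $(n,p,d,q)$. The values $e_0,\dots,e_d$ at $(z_1,\dots,z_p)$ are the first coefficients of $\prod_j(1+tz_j)$ and take $O(pd)$ operations to compute. For fixed $d$ and $m$, the inverse statistics of Section 2.1 therefore cost $O(np)$ and the forward statistics cost $O(n^2p)$. The interactions are never enumerated.

## 3 Examples

For example (1), formula (6) with $b=1$ gives the unbiased estimator

$$\hat\sigma^2=\hat M_0-\tfrac13\hat M_1-\hat W_0-\tfrac23\hat W_1-\tfrac13\hat W_2 .$$

Table 1 lists the critical exponents given by Theorems 2 and 5.

*Table 1: The exponent $\theta$ such that $n\gg p^\theta$ is necessary and sufficient for consistent estimation of $\sigma^2$.*

| Model | $d=2$ | 3 | 4 | 5 | 6 | 9 | 12 |
|---|---|---|---|---|---|---|---|
| Binary predictors, or $q=\infty$ | 1 | 1.5 | 2 | 2.5 | 3 | 4.5 | 6 |
| All polynomials, normal design, $q=0$ | 1 | 1 | 1.5 | 2 | 2.5 | 4 | 5.5 |
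| Condition 1, $q=1$ | 1 | 1.5 | 2 | 2 | 2.5 | 3.5 | 4.5 |
| Condition 1, $q=0$ | 1 | 1 | 1.5 | 2 | 2 | 3 | 4 |

To illustrate Theorem 3, take $d=10$ and $2<\theta<2.5$. The polynomial $P(k)=\{(k-7)(k-8)-3\}/56$ has maximal error $3/56$. This error is attained with alternating signs at $k=0,5,7,10$, so $P$ is optimal. Hence $p^{2.01}$ observations give a limiting error of about $0.054$, whereas the forward error bound is uninformative until $n$ is of order $p^5$.

## 4 Conclusions

The inverse variances behind Siri were introduced to avoid a search over interactions. In the models studied here, they and their higher-order analogues also reduce the necessary sample size by a power of $p$. Combined with forward statistics of low order, they attain the minimax rate.

The order $d$ is fixed throughout, and we have not optimized the dependence of the constants on it. The features are known, and the response is linear in them. Unknown dependence among the predictors and unknown link functions are not covered. Determining the exponents in those settings remains open.

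## A Proofs of Theorems

### A.1 Three lemmas

We write $\|\cdot\|_r$ for the $L^r$ norm.

**Lemma 1.** *Let $X_1,\dots,X_p$ be independent and let $r>2$. Let $g_{l1},\dots,g_{lm}$ be centered functions of $X_l$ with $L^r$ norms at most $K$. If $F=\sum_T\sum_{a\in\{1,\dots,m\}^T}c_{T,a}\prod_{l\in T}g_{la_l}$, then*

$$\|F\|_r^2\le\sum_{T,a}\{(r-1)mK^2\}^{|T|}c_{T,a}^2 .$$

*Proof.* Rio (2009) proves that $\|U+U'\|_r^2\le\|U\|_r^2+(r-1)\|U'\|_r^2$ whenever $E(U'\mid U)=0$. Write $F=F_0+\sum_ag_{pa}F_a$, where $F_0,\dots,F_m$ do not involve $X_p$. Independence and the triangle and Cauchy–Schwarz inequalities give

$$\|F\|_r^2\le\|F_0\|_r^2+(r-1)mK^2\sum_a\|F_a\|_r^2 .$$

Induction on $p$ completes the proof. $\square$

In the next two lemmas, $\Phi$ is any finite orthonormal vector of functions of $X$, $f=\beta^T\Phi$, and the other requirements of Definition 1 are in force. A *kernel* is a function $G(x,x')=\Phi(x)^T\Gamma\Phi(x')$. Its operator, Frobenius and nuclear norms, denoted $\|G\|_{op}$, $\|G\|_F$ and $\|G\|_*$, are those of $\Gamma$. Thus $\|G\|_F$ is the $L^2$ norm of $G$ at two independent copies of $X$. We put $\bar G(x)=G(x,x)$.

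**Lemma 2.** *Suppose that $\|g\|_8\le\Lambda\|g\|_2$ on the span of $\Phi$. For $h\in L^4$ and a symmetric kernel $G$, let*

$$S_1=\frac1n\sum_iy_i^2h(x_i),\qquad S_2=\frac1{n(n-1)}\sum_{i\ne i'}y_iy_{i'}G(x_i,x_{i'}).$$

*Then $ES_1=E(hf^2)+E(hv)$ and $ES_2=\beta^T\Gamma\beta$. With $C$ depending only on $\Lambda$,*

$$\operatorname{sd}(S_1)\le\frac{C\|h\|_4}{\sqrt n},\qquad \operatorname{sd}(S_2)\le C\Big(\frac{\|G\|_{op}}{\sqrt n}+\frac{\|G\|_F}n\Big).$$

*Proof.* The means follow from $E(\epsilon\mid X)=0$. We have $\|Y\|_8\le\Lambda+105^{1/8}$ and $E(Y^4h^2)\le\|Y\|_8^4\|h\|_4^2$, which gives the first bound.

Let $H=E(Y^2\Phi\Phi^T)$. By Cauchy–Schwarz, $\|H\|_{op}\le\Lambda^2\|Y\|_4^2$. The variance formula for a U-statistic gives

$$\operatorname{Var}(S_2)\le\frac4n\beta^T\Gamma H\Gamma\beta+\frac2{n(n-1)}\operatorname{tr}(\Gamma H\Gamma H).$$

The second bound follows because $|\beta|\le1$. $\square$

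**Lemma 3.** *(a) Let $G_\pm$ be positive semidefinite kernels, and let $v_\pm\ge\eta>0$ be functions. Let $\mathbb P_\pm$ be the law of the sample when $\beta\sim N(0,\Gamma_\pm)$ and $\epsilon\mid X\sim N(0,v_\pm(X))$. Then*

$$\mathrm{KL}(\mathbb P_+,\mathbb P_-)\le\frac{n\|v_+-v_-+\bar G_+-\bar G_-\|_2^2+n^2\|G_+-G_-\|_F^2}{4\eta^2}.$$

*(b) Let $G$ be any kernel. Let $u=u_+-u_-$, where $u_\pm\ge0$ are sums of square-integrable functions of at most $q$ predictors each. Suppose that*

$$\|G\|_*+\|u_+\|_4+\|u_-\|_4\le1,\qquad\|G\|_F\le1/n,\qquad\|u+\bar G\|_2\le n^{-1/2}. \tag{7}$$

*Then $R_n(\sigma^2)\ge|Eu|/120$.*

*Proof.* (a) Given the design, the response vector is centered normal with covariance

$$C_\pm=\big(G_\pm(x_i,x_{i'})\big)_{i,i'}+\operatorname{diag}\big(v_\pm(x_i)\big)\succeq\eta I .$$

Put $\Delta=C_+-C_-$ and $C_t=C_-+t\Delta$. By Taylor's formula for $\log\det$, the conditional divergence equals

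$$\frac12\int_0^1(1-t)\operatorname{tr}\{(C_t^{-1}\Delta)^2\}\,dt\le\frac{\|\Delta\|_F^2}{4\eta^2}.$$

Now average the diagonal and off-diagonal entries over the design, which has the same law under both hypotheses.

(b) Symmetrizing $G$ preserves $\bar G$ and does not increase its norms. Let $G_\pm$ be its positive and negative spectral parts. Apply (a) with kernels $G_\pm/20$ and variance functions $v_\pm=1/2+u_\pm/20$. The divergence is at most $2/400$, so the total variation distance is at most $1/20$ by Pinsker's inequality.

Both errors satisfy $E\epsilon^8=105Ev_\pm^4\le105$. By Markov's inequality, each prior gives probability at most $1/10$ to the event $|\beta|^2+Eu_\pm/20>1/2$. Outside that event the model belongs to the class.

The two values of $\sigma^2$ differ by $g=|Eu|/20$, which we may assume positive. Given an estimator with maximal risk $R$, choose the hypothesis whose value is nearer to the estimate. Each error probability is at most $1/10+2R/g$. Hence $19/20\le1/5+4R/g$, and $R\ge3g/16\ge|Eu|/120$. $\square$

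### A.2 Proof of Proposition 1

Lemma 1 with $r=8$ verifies the hypothesis of Lemma 2. The kernel of $\hat W_k$ is the projection onto the terms of order $k$, which has rank $m^k\binom pk$. This proves (a).

For (b), let $g$ be the residual of the constant $1$ after $L^2$ projection onto the span of the entries of $\phi$ and $\phi\phi^T$. Condition 1 says that $g\ne0$, so $Eg=Eg^2>0$. The function $\psi=1-g/Eg$ satisfies (4) and lies in $L^4$. Lemma 1 gives $\|h_j\|_4\le Cp^{j/2}$, and Lemma 2 then bounds the standard deviation.

For a set $J$, the matrix $E\{\Phi_T\Phi_{T'}^T\prod_{l\in J}\psi(X_l)\}$ factorizes over the predictors. By (4), the factor at $l\in J$ vanishes unless $l\in T\cap T'$. The factor at $l\notin J$ vanishes if $l$ belongs to exactly one of $T$ and $T'$. The matrix is therefore the identity when $J\subset T=T'$, and zero otherwise. Summing over $|J|=j$ gives (5).

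Finally, if $|J|>q$, a function of at most $q$ predictors omits some $l\in J$. It is then orthogonal to $\prod_{l\in J}\psi(X_l)$. $\square$

### A.3 Proof of Theorem 2

Write

$$A_k=p^{k/2}/n,\qquad B_0=n^{-1/2},\qquad B_b=\sqrt{p^{\,b+q}/n}\quad(b\ge1).$$

**Upper bounds.** The coefficient $c_j$ in (6) is the $j$th forward difference of $P$ at zero. Hence $c_0=\lambda$ and $c_j=0$ for $1\le j\le q$. By (5), the estimator is unbiased. Its coefficients are bounded in terms of $d$, so its standard deviation is at most $C(A_{d-b}+B_b)$. The choice $b=0$ does not use Condition 1. The estimator zero has error at most one. This proves all the upper bounds.

**Lower bound for $\sigma^2$ in (a).** Taking $G=0$ and $u=n^{-1/2}$ in Lemma 3(b) gives

$$R_n(\sigma^2)\ge cB_0 . \tag{8}$$

Let $\xi_l$ be the first coordinate of $\phi(X_l)$, let $\xi_T=\prod_{l\in T}\xi_l$, and define

$$K_k(x,x')=\binom pk^{-1}\sum_{|T|=k}\xi_T(x)\xi_T(x').$$

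Then $\|K_k\|_*=1$ and $\|K_k\|_F^2=\binom pk^{-1}$. The function $\bar K_k$ is a nonnegative sum of functions of $k$ predictors each, with $E\bar K_k=1$ and $\|\bar K_k\|_4\le C$. Expanding $\xi_l^2=1+(\xi_l^2-1)$ gives

$$\bar K_k=\sum_{j=0}^d\binom kj\binom pj^{-1}e_j(\xi_1^2-1,\dots,\xi_p^2-1).$$

The $j$th term has $L^2$ norm at most $Cp^{-j/2}$. Suppose that $\sum_k\delta_kP(k)=0$ for all polynomials $P$ of degree at most $s$. Then the terms with $j\le s$ cancel in $\sum_k\delta_k\bar K_k$, so

$$\Big\|\sum_k\delta_k\bar K_k\Big\|_2\le Cp^{-(s+1)/2}\sum_k|\delta_k| . \tag{9}$$

Assume for now that $q\le d-1$, and fix $0\le b\le d-q-1$. Let $(\delta_k)$ be the weights of the divided difference on the $q+b+2$ nodes

$$\{0,\dots,q\}\cup\{d-b,\dots,d\}.$$

These weights annihilate all polynomials of degree at most $q+b$.

We claim that $\sum_{k\le q}\delta_k\ne0$. This sum is the coefficient of degree $q+b+1$ in the polynomial that interpolates $1$ on the first group of nodes and $0$ on the second. By Rolle's theorem, the derivative of that nonconstant polynomial has at least $q+b$ zeros. The polynomial thus has degree exactly $q+b+1$, which proves the claim.

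For $t>0$, put

$$u_\pm=t\sum_{k\le q}\delta_k^\pm\bar K_k,\qquad G=t\sum_{k\ge d-b}\delta_kK_k ,$$

where $\delta_k^\pm$ are the positive and negative parts of $\delta_k$. By (9), the three left sides in (7) are at most $Ct$, $Ctp^{-(d-b)/2}$ and $Ctp^{-(q+b+1)/2}$. Thus (7) holds for $t=c\min\{1,A_{d-b},B_{b+1}\}$. Since $|Eu|\ge ct$, we obtain

$$R_n(\sigma^2)\ge c\min\{1,A_{d-b},B_{b+1}\}\qquad(0\le b\le d-q-1). \tag{10}$$

Let $\rho=\min\{1,\min_{0\le b\le d-q}\max(A_{d-b},B_b)\}$, so that $\rho\ge r_n/2$. If $B_0\ge\rho$, then (8) suffices. Otherwise, let $b\le d-q$ be the largest index with $B_b<\rho$. The definition of $\rho$ forces $A_{d-b}\ge\rho$. Since $B_{d-q}\ge A_q$, we have $b<d-q$, and then $B_{b+1}\ge\rho$. Now (10) gives $R_n(\sigma^2)\ge c\rho$.

If $q\ge d$, the class contains $\mathcal C(d,d-1)$. For that class $B_1\ge A_d$, so (8) and the case $b=0$ of (10) give $R_n(\sigma^2)\ge cr_n^0$.

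**Lower bound for $\sigma^2$ in (b).** Take $Q$ and $w$ that violate Condition 1, and set

$$g(z,z')=\phi(z)^T\{Q\phi(z')+w\},\qquad G_0(x,x')=\binom pd^{-1}\sum_{|T|=d}\prod_{l\in T}g(x_l,x_l').$$

Then $G_0$ is a kernel and $\bar G_0=1$ almost surely. Each summand is a tensor power of one fixed matrix, so $\|G_0\|_*\le C$. The summands are orthogonal because $g$ is centered in its first argument, so $\|G_0\|_F\le Cp^{-d/2}$. Apply Lemma 3(b) with $G=tG_0$, $u=-t$ and $t=c\min\{1,A_d\}$. Together with (8), this gives $R_n(\sigma^2)\ge cr_n^0$.

**Lower bounds for $V$.** The statistic $\hat M_0-\hat W_0-\hat W_1$ is unbiased for $\sigma^2+V$. Hence

$$|R_n(V)-R_n(\sigma^2)|\le C(\sqrt p/n+n^{-1/2}). \tag{11}$$

Next take $\epsilon\sim N(0,1/2)$, and compare $f=\xi_1\xi_2/4$ with $f=(1+n^{-1/2})\xi_1\xi_2/4$. The divergence between the two samples is $1/16$, and the values of $V$ differ by at least $n^{-1/2}/8$. Thus $R_n(V)\ge cn^{-1/2}$.

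For $n\ge p$, these two bounds give $R_n(\sigma^2)\le R_n(V)+Cn^{-1/2}\le CR_n(V)$. For $n<p$, we have $R_n(V)\ge R_p(V)\ge c$, because $r_p=r_p^0=1$.

**The critical exponent.** The form of $r_n$ shows that $r_n\to0$ exactly when $n/p^{\theta^*}\to\infty$, where, with $j=b+q$,

$$2\theta^*=\min\Big\{d,\ \min_{q<j\le d}\max(d+q-j,\,2j)\Big\}.$$

Each inner maximum is an integer no smaller than $2(d+q)/3$. If $d\ge2q+3$, then $j=\lfloor(d+q)/3\rfloor$ is admissible and attains $\lceil2(d+q)/3\rceil$, which is less than $d$. If $d\le2q+2$, then every admissible $2j$ is at least $d$, and so is $\lceil2(d+q)/3\rceil$. Both cases give the stated formula. $\square$

### A.4 Proof of Theorem 3

Put $a=\lfloor2\theta\rfloor$, $b=\lfloor\theta\rfloor$ and $\mathcal E=\mathcal E_d(\theta)$.

(a) Let $P(k)=\sum_jc_j\binom kj$ attain $\mathcal E$. We may take its degree to be at most $\min(b,d)$. The estimator

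$$\sum_jc_j\hat M_j-\sum_{k\le\min(a,d)}P(k)\hat W_k$$

has bias $\{P(0)-1\}\sigma^2+\sum_{k>a}P(k)W_k$. Its absolute value is at most $\mathcal E$, because $\sigma^2+\sum_kW_k\le1$. The variance tends to zero because $b<\theta$ and $a<2\theta$.

For the lower bound, suppose that $\mathcal E>0$. Linear programming duality gives weights $\delta_k$ on $\{0\}\cup\{a+1,\dots,d\}$ that annihilate the polynomials of degree at most $b$ and satisfy

$$\sum_k|\delta_k|=2,\qquad\delta_0=2\mathcal E .$$

Since $\sum_k\delta_k=0$, both $\delta^+$ and $\delta^-$ are probability vectors. Fix $\eta\in(0,1/2)$ and apply Lemma 3(a) with

$$v_\pm=\eta+(1-2\eta)\delta_0^\pm,\qquad G_\pm=(1-2\eta)\sum_{k>a}\delta_k^\pm K_k .$$

By (9), the divergence is at most $C\eta^{-2}(n/p^{b+1}+n^2/p^{a+1})$, which tends to zero. Under either prior, $|\beta|^2+v_\pm\to1-\eta$ in probability. The model therefore lies in the class with probability tending to one.

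We may restrict attention to estimators with values in $[0,1]$. For such an estimator with maximal risk $R$,

$$2R+o(1)\ge E_+|\hat\sigma^2-v_+|+E_-|\hat\sigma^2-v_-|\ge|v_+-v_-|\{1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\}.$$

The right side tends to $2(1-2\eta)\mathcal E$. Letting $\eta\to0$ proves the claim for $\sigma^2$. The claim for $V$ follows from (11).

(b) Let $\Omega$ be the largest value of $P(0)$ among polynomials of degree at most $b$ with $|P|\le1$ on $\{a+1,\dots,d\}$. A polynomial whose maximal absolute value on these nodes is $\mu$ has $P(0)\le\mu\Omega$. Minimizing $\max(1-\mu\Omega,\mu)$ gives $\mathcal E=1/(1+\Omega)$.

Put $s=d-a-1$, and let $\|\cdot\|$ be the supremum norm on $[a+1,d]$. We use two classical facts (Rivlin, 1990), with $T_b$ the Chebyshev polynomial:

$$\|P'\|\le\frac{2b^2}s\|P\|,\qquad \sup_{\|P\|\le1}|P(0)|=T_b(y),\quad y=1+\frac{2(a+1)}s .$$

Every point of the interval is within $1/2$ of a node. As in Ehlich and Zeller (1964), the first fact then gives $\|P\|\le(1-b^2/s)^{-1}$ whenever $|P|\le1$ on the nodes. Hence, for large $d$,

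$$T_b(y)\le\Omega\le\frac{T_b(y)}{1-b^2/s}.$$

Finally, $b^2/s\to0$ and $T_b(y)=\cosh(b\operatorname{arccosh}y)$, where $b\operatorname{arccosh}y\sim2b\sqrt{a/d}\to(2x)^{3/2}$. $\square$

### A.5 Proof of Theorem 4

All estimates are truncated to $[0,1]$, so we may assume that $n\ge4p$.

**Construction.** Let $\xi_l$ be the standardized $X_l$, and let $\psi_l$ be the unique quadratic satisfying (4) with $\phi=\xi_l$. Their coefficients are smooth functions of the first four moments of $X_l$, on the open set where the matrix in Condition 2 is positive definite. The admissible moments lie in a compact subset of that set. Multiply these functions by a smooth, compactly supported cutoff that equals one on the subset, and evaluate them at the sample moments of the first half of the data.

This gives polynomials $\tilde\xi_l$ and $\tilde\psi_l$ whose coefficients are bounded and independent across $l$. By Taylor's formula, the errors in the coefficients have bias and mean square $O(1/n)$. With norms and the expectation $E'$ taken over a fresh observation, put

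$$\eta_l=\|\tilde\xi_l-\xi_l\|_2+\|\tilde\psi_l-\psi_l\|_2,\qquad \nu_l=E'\tilde\psi_l,\qquad \zeta=\Big(\sum_l\eta_l^2\Big)^{1/2}+\Big|\sum_l\nu_l\Big| .$$

Then $E\zeta\le C(\sqrt{p/n}+p/n)\le C\sqrt{p/n}$.

Compute (6) on the second half of the data, using $\tilde\xi_l$ and $\tilde\psi_l$. The event $\zeta>1$ contributes at most $E\zeta$ to the risk. Now condition on a first half with $\zeta\le1$. It suffices to show that the means in Proposition 1 change by at most $C\zeta$, and that its bounds on standard deviations still hold.

**An operator bound.** Identify the span of all the $\xi_T$ with $(\mathbb R^2)^{\otimes p}$, where the $l$th factor has basis $(1,\xi_l)$, indexed by $0$ and $1$. Let $\mathcal M_s$ be the span of the terms with $|T|\le s$. If $F_l$ is a $2\times2$ matrix acting on the $l$th factor, then $\sum_lF_l$ maps $\mathcal M_s$ into $\mathcal M_{s+1}$, with norm at most

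$$\Big|\sum_l(F_l)_{00}\Big|+C_s\Big(\sum_l\|F_l\|_{op}^2\Big)^{1/2}. \tag{12}$$

To see this, subtract $(F_l)_{00}I$ from each $F_l$. The remaining diagonal part has norm at most $2s\max_l\|F_l\|_{op}$. With $\alpha_l=(F_l)_{10}$, the part that raises the order sends coefficients $(g_T)$ to $(\sum_{l\in T}\alpha_lg_{T\setminus l})$. By Cauchy–Schwarz, its norm is at most $\sqrt{s+1}\,|\alpha|$. The part that lowers the order is the adjoint of such a map.

**The inverse statistics.** Let $N_l=\operatorname{diag}(0,1)$ and $O_l=E'\{\tilde\psi_l(1,\xi_l)^T(1,\xi_l)\}$, both acting on the $l$th factor. The modified $\hat M_j$ has mean

$$\langle f,e_j(O)f\rangle+\sigma^2\langle1,e_j(O)1\rangle ,$$

where $e_j(O)=e_j(O_1,\dots,O_p)$. Replacing $O$ by $N$ gives the right side of (5).

For $1\le r\le d$ we have $\|O_l^r-N_l^r\|_{op}\le C\eta_l$. The $(0,0)$ entry of this difference is $\nu_l$ for $r=1$. For $r\ge2$ it is $O(\eta_l^2)$, because the row and column of $O_l$ with index $0$ are $O(\eta_l)$. By (12), the power sums $\sum_lO_l^r$ and $\sum_lN_l^r$ differ by at most $C\zeta$ on $\mathcal M_{2d}$, where the latter has norm at most $2d$.

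Operators on different factors commute. Newton's identities therefore express $e_j$ as a fixed polynomial in the power sums, with at most $j\le d$ factors in each term. Replacing one factor at a time shows that $e_j(O)-e_j(N)$ has norm at most $C\zeta$ on $\mathcal M_d$. This bounds the change in the mean.

For the variance, expand $e_j(\tilde\psi_1,\dots,\tilde\psi_p)$ in products of the centered functions $\tilde\psi_l-\nu_l$. Since $\sum_l|\nu_l|\le\sqrt p$, a product of $i$ such functions has a coefficient of size at most $p^{(j-i)/2}$. Lemma 1 gives $\|e_j(\tilde\psi_1,\dots,\tilde\psi_p)\|_4\le Cp^{j/2}$, and Lemma 2 applies.

**The forward statistics.** Let $S$ be the map $\xi_T\mapsto\tilde\xi_T$ of $\mathcal M_d$ into itself. Define $F_l$ by $F_l1=0$ and $F_l\xi_l=\tilde\xi_l-\xi_l$. Then $S=\sum_{j\le d}e_j(F)$ on $\mathcal M_d$. Every positive power of $F_l$ has $(0,0)$ entry zero, so (12) and Newton's identities give $\|S-I\|_{op}\le C\zeta$.

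The modified $\hat W_k$ has kernel matrix $S\Pi_kS^T$, where $\Pi_k$ is the projection onto order $k$. This matrix is within $C\zeta$ of $\Pi_k$ in operator norm, and its Frobenius norm is at most $Cp^{k/2}$. Lemma 2 now gives the required mean and variance bounds.

The last sentence of the theorem follows because $\lceil2d/3\rceil/2\ge1$, and because $\min\{1,\sqrt{p/n}\}\le r_n$ for $n\le p^{d-1}$. $\square$

### A.6 Proof of Theorem 5

After a linear change of variables, we may take $\Sigma=I$. A polynomial $g$ of degree $k$ in normal variables satisfies $\|g\|_r\le(r-1)^{k/2}\|g\|_2$ for $r\ge2$ (Janson, 1997, Chapter 5). Thus Lemma 2 applies. Both spaces contain model (3) with $\phi(x)=x$, so the lower bounds (8) and (10) remain valid. In particular, the lower bound in (a) holds.

**Upper bound in (a).** Write $f=\sum_kf_k$ as a sum of homogeneous harmonic polynomials. These are mutually orthogonal, and we put $W_k=\|f_k\|_2^2$. The harmonic polynomials that are homogeneous of degree $k$ form a space of dimension at most $p^k$. Its projection kernel gives a statistic $\hat W_k$ as in Proposition 1(a).

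Define polynomials $h_j$ by expanding the likelihood ratio of $N(0,(1+z)I)$ to $N(0,I)$:

$$\ell_z(x)=(1+z)^{-p/2}\exp\Big\{\frac{z|x|^2}{2(1+z)}\Big\}=\sum_jh_j(x)z^j .$$

For small $z$ and $z'$,

$$E\ell_z=1,\qquad E(\ell_zf^2)=\sum_k(1+z)^kW_k,\qquad E(\ell_z\ell_{z'})=(1-zz')^{-p/2}.$$

Comparing coefficients gives (5) and $\|h_j\|_2^2\le Cp^j$. Since $h_j$ has degree $2j$, we also have $\|h_j\|_4\le Cp^{j/2}$. Estimator (6) therefore has the same risk bound as before.

**Upper bound in (b).** Let $\Phi$ consist of the normalized Hermite products $H_\alpha$ with $|\alpha|\le d$. Suppose that $Eh=1$ and take $\Gamma=-E(h\Phi\Phi^T)$. Then $S_1+S_2$ in Lemma 2 is unbiased for $\sigma^2$. The choice $h=1$, with truncation to $[0,1]$, gives the bound $Cr_n^0$.

Now take $h=1-(|x|^2-p)/(2d)$. Then $\|h\|_4\le C\sqrt p$. Also $\|\Gamma\|_{op}\le C\sqrt p$, because $|E(hg^2)|\le\|h\|_2\|g\|_4^2$. The univariate recurrence

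$$(x^2-1)H_k=\sqrt{(k+1)(k+2)}\,H_{k+2}+2kH_k+\sqrt{k(k-1)}\,H_{k-2}$$

shows that the diagonal entries of $\Gamma$ are $|\alpha|/d-1$, which vanish when $|\alpha|=d$. The only other nonzero entries join an index of degree at most $d-2$ to the index obtained by adding $2$ to one of its coordinates. Hence $\Gamma$ has $O(p^{d-1})$ nonzero entries, all bounded. Lemma 2 gives the bound $C(A_{d-1}+B_1)$.

**Lower bound in (b).** Let $\varrho(x,x')=x^Tx'/p$ and $\omega(x)=1-|x|^2/p$, and define

$$G_0(x,x')=\sum_{j=0}^{d-1}\binom{d-1}j\varrho(x,x')^{d-1-j}\,\omega(x)^{\lceil j/2\rceil}\,\omega(x')^{\lfloor j/2\rfloor}.$$

This function has degree at most $d$ in each argument, so it is a kernel. By the binomial theorem, $\bar G_0=1$. Every fixed $L^r$ norm of $\varrho$ and of $\omega$ is $O(p^{-1/2})$, so Hölder's inequality gives $\|G_0\|_F\le Cp^{-(d-1)/2}$.

Apart from its binomial coefficient, each summand has the form $\langle U(x),U'(x')\rangle$. Here $U$ and $U'$ are the tensor $(x/\sqrt p)^{\otimes(d-1-j)}$ multiplied by powers of $\omega$. The nuclear norm of this summand is at most $(E|U|^2E|U'|^2)^{1/2}\le C$.

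Apply Lemma 3(b) with $G=tG_0$, $u=-t$ and $t=c\min\{1,A_{d-1}\}$. This gives $R_n(\sigma^2)\ge c\min\{1,A_{d-1}\}$. We combine this bound with (8) and the case $b=0$ of (10). The result follows because

$$\min\{1,\ A_d+B_0,\ A_{d-1}+B_1\}\le B_0+\min\{1,A_{d-1}\}+\min\{1,A_d,B_1\}.\qquad\square$$
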